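# A short convergence proof for a corrected filter QP-free method for inequality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shang, Jin and Pu (2018) stated that their nonmonotone filter QP-free method converges globally and superlinearly. We show that both statements are false for the method as printed. Under all of their assumptions, it can cycle through four nonstationary points of a strongly convex problem, and it can converge only linearly. We correct the search direction and the acceptance tests, and prove both statements for infinite runs of the corrected method under the original assumptions. These include step lengths bounded away from zero. For the rate they also include $C^2$ data, uniformly positive definite Hessian approximations satisfying the Dennis–Moré condition, linearly independent active gradients and strict complementarity. The proof is elementary and follows one quantity, the norm of the Karush–Kuhn–Tucker residual.

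**MSC:** 90C30; 90C33; 90C53

**Keywords:** Inequality constraints; QP-free method; Nonmonotone filter; Superlinear convergence; Counterexample

## 1 Introduction

This paper concerns the minimization of a smooth function under smooth inequality constraints. The Fischer–Burmeister function [2] turns the Karush–Kuhn–Tucker (KKT) conditions of this problem into an equation $\Phi=0$. The map $\Phi$ has two blocks: the gradient of the Lagrangian and a complementarity residual $\Phi_1$.

A Newton-type step for this equation requires a linear system but no quadratic program (QP). Qi and Qi [3] built a feasible QP-free method in this way, and Pu, Li and Xue [4] built an infeasible one. To accept steps without a penalty function, Fletcher and Leyffer [5] introduced the filter, whose convergence was analyzed in [6]. Filters that also measure the gradient of the Lagrangian appear in [7, 8].

Shang, Jin and Pu [1] combined a QP-free step with a nonmonotone filter based on $\|\Phi_1\|$. Their Theorem 1 says that, under assumptions A1–A4 below, accumulation points are KKT points. Their main result, Theorem 2, says that under A1–A7 any accumulation point is a KKT pair and the whole primal–dual sequence converges to it superlinearly.

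**These two theorems are false as printed, so we prove them for a corrected method.** The filter argument in [1] concerns only $\Phi_1$. Stationarity is taken from the unproved second half of Lemma 2 there, which our Example 1 refutes. We know of no earlier correction. Our results, all for infinite runs, are as follows.

- With corrected directions and acceptance tests, the full conclusions of both theorems hold under the assumptions of [1] (Theorems 1 and 2). We read the Hessian condition A6 as including $C^2$ data. We do not add bounded iterates, an isolated solution or a second-order sufficient condition.
- With corrected directions and the original tests, a bounded run satisfying A1–A7 converges superlinearly if one of its accumulation points is a KKT pair (Theorem 3).
- With the original tests, a run satisfying A1–A7 can cycle, whichever direction is used (Example 1). The printed method can also converge to a KKT pair at a linear rate (Example 2).

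The proof uses two lemmas, compared with ten in [1], and needs no descent estimates or nonsmooth calculus. Its ingredients have precedents. The global part adapts the filter lemma of [6]. Accepting a full step whenever it contracts the residual is a device used by De Luca, Facchinei and Kanzow [9]. The matrix arguments are standard [1, 3], and the residual estimate is that of Dennis and Moré [10]. Summing the steps to avoid assuming an isolated solution is familiar from [11, 12]. Example 1 builds on a cycle given by Burdakov, Dai and Huang [13].

Section 2 states the method and lists the corrections. Section 3 proves convergence, Sect. 4 gives the counterexamples, and Sect. 5 concludes.

## 2 Preliminaries and algorithm

Consider
$$\min f(x)\quad\text{s.t.}\quad G(x)=(g_1(x),\dots,g_m(x))^T\le0,\qquad x\in\mathbb R^n, \tag{1}$$
with Lagrangian $L(x,\mu)=f(x)+\mu^TG(x)$. We call $z=(x,\mu)$ a *KKT pair* if
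$$\nabla_xL(z)=0,\qquad G(x)\le0,\qquad\mu\ge0,\qquad\mu^TG(x)=0.$$
Norms are Euclidean, and $\nabla G$ has columns $\nabla g_i$.

### 2.1 Preliminaries

Put $\rho_i=\sqrt{g_i(x)^2+\mu_i^2}$ and $\phi_i(z)=\rho_i+g_i(x)-\mu_i$. Then $\phi_i=0$ exactly when $g_i\le0$, $\mu_i\ge0$ and $\mu_ig_i=0$. Define
$$\Phi_1=(\phi_1,\dots,\phi_m)^T,\qquad\Phi=(\nabla_xL,\Phi_1),\qquad r(z)=\|\Phi(z)\|.$$
The KKT pairs are the zeros of $r$. Where $\rho_i>0$, we have $\nabla_x\phi_i=\xi_i\nabla g_i$ and $\partial\phi_i/\partial\mu_i=\eta_i$, with
$$\xi_i=1+g_i/\rho_i\ge0,\qquad\eta_i=\mu_i/\rho_i-1\le0. \tag{2}$$
Where $\rho_i=0$, we follow [1] and set $\xi_i=1+\sqrt2/2$ and $\eta_i=-1+\sqrt2/2$.

### 2.2 Algorithm

Fix $\theta,\tau\in(0,1)$, $c>0$, $\bar\mu>0$, $\nu>1$ and an integer $l\ge1$. Our $\theta$ is the $\theta_1$ of [1]. At an iterate $z^k=(x^k,\mu^k)$, write $r_k=r(z^k)$, $f_k=f(x^k)$ and $c_k=c\min\{1,r_k^\nu\}$. Given a Hessian approximation $H^k$, set
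$$V^k=\begin{pmatrix}H^k&\nabla G(x^k)\\ \operatorname{diag}(\xi^k)\nabla G(x^k)^T&\operatorname{diag}(\eta^k)-c_kI\end{pmatrix}.$$
The directions $s^{k0}=(d^{k0},\lambda^{k0})$ and $s^{k1}=(d^{k1},\lambda^{k1})$ solve
$$V^ks^{k0}=(-\nabla f(x^k),0),\qquad V^ks^{k1}=-\Phi(z^k). \tag{3}$$

The nonmonotone memory is that of [1, (4)–(5)]. It consists of two lists of $l$ numbers, one for $r$ and one for $f$, initially filled with large positive constants. A new value replaces the largest entry of its list if it is smaller than that entry. Let $P_j$ and $F_j$ be the largest entries after $r_j$ and $f_j$ have been processed. Each list holds the $l$ smallest numbers seen so far, so
$$P_j\le\max_{i\in J}r_i,\quad F_j\le\max_{i\in J}f_i\qquad\text{whenever }J\subset\{0,\dots,j\},\ |J|=l. \tag{4}$$

Finally, $[z]$ denotes $z$ with each $\mu_i$ truncated to $\min\{\mu_i,\bar\mu\}$.

**Algorithm 1** (corrected method)

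*Step 0.* Choose $z^0=[z^0]$ and a symmetric positive definite $H^0$. Set $k=0$.

*Step 1.* Stop if $r_k=0$. Otherwise solve (3).

*Step 2.*

(a) Take $z^{k+1}=[z^k+s^{k1}]$ and $\alpha_k=1$ if this point satisfies
$$r(z^{k+1})^2\le\theta r_k^2. \tag{5}$$

(b) Otherwise try $\alpha=1,\tau,\tau^2,\dots$ until $z=[z^k+\alpha s^{k1}]$ or $z=[z^k+\alpha s^{k0}]$ satisfies, for each $j\le k$,
$$r(z)\le\theta\max\{r_j,P_j\}\quad\text{or}\quad f(x)\le\max\{f_j,F_j\}-\alpha\theta r(z). \tag{6}$$
Take $z^{k+1}=z$ and $\alpha_k=\alpha$. If the search is abandoned, a restoration phase must supply a point $z=[z]$ satisfying (6) for each $j\le k$ with $\alpha=1$.

*Step 3.* Compute $H^{k+1}$ by the BFGS formula, increase $k$, and return to Step 1.

The pairs of maxima in (6) form the filter. Discarding dominated pairs does not change the test.

**Remark 1** The method printed in [1] differs from Algorithm 1 in two respects.

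*Original directions.* In [1], $\xi_i$ is $1-g_i/\rho_i$, which is not the derivative in (2). Also, when $\eta_i^k\ne0$, the $i$th multiplier component of each solution of (3) is multiplied by the negative number $\eta_i^k/(c_k-\eta_i^k)$. We omit this factor, as do equations (15) and (21) in the analysis of [1].

*Original tests.* In place of (6), [1] requires, for the indices $j$ in its filter,
$$\|\Phi_1(z)\|\le\theta\max\{\|\Phi_1(z^k)\|,P_j\}\quad\text{or}\quad f(x)\le\max\{f_k,F_j\}-\alpha\theta\|\Phi_1(z)\|. \tag{7}$$
The first inequality is tried along $s^{k1}$ and the second along $s^{k0}$. Step 2(a) requires (7) as well as (5), and multipliers are truncated after acceptance. Thus (6) comes from (7) by replacing $\Phi_1$ with $\Phi$ and the index $k$ with $j$.

### 2.3 Implementation

As in [1], the analysis concerns infinite runs. Thus $r_k>0$ for all $k$, and any restoration phase that is called succeeds. We keep the assumptions of [1] and their numbering.

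- **A1.** The set $\{x: f(x)\le f(x^0)\}$ is bounded, and $\|\mu^k+\lambda^{k0}+\lambda^{k1}\|<\bar\mu$ for all large $k$.
- **A2.** The maps $\nabla f$, $\nabla g_i$, $\nabla L$ and $\Phi$ are Lipschitz continuous.
- **A3.** The symmetric matrices $H^k$ have all their eigenvalues in a fixed interval $[m_1,m_2]\subset(0,\infty)$.

**Lemma 1** *Under A3, $V^k$ is nonsingular whenever $r_k>0$.*

*Proof* Let $V^k(u,v)=0$. The second block row gives $v=D\nabla G^Tu$, where $D$ is diagonal with entries $\xi_i^k/(c_k-\eta_i^k)\ge0$. The first row becomes $(H^k+\nabla G\,D\,\nabla G^T)u=0$. This matrix is positive definite, so $u=0$ and $v=0$. ∎

The proof also covers the original $\xi_i$, which are nonnegative.

## 3 Convergence

Global convergence uses one more assumption from [1].

- **A4.** There is $\alpha_{\min}>0$ such that $\alpha_k>\alpha_{\min}$ for all $k$.

**Theorem 1** *For an infinite run of Algorithm 1 satisfying A1–A4, $r_k\to0$. Hence every accumulation point of $\{z^k\}$ is a KKT pair.*

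*Proof* By A1 and continuity, $f$ is bounded below. Let $K$ be the set of indices $k$ for which $z^k$ was produced by Step 2(b). Suppose that $r_k\ge\varepsilon>0$ for infinitely many $k\in K$.

Among these indices choose $k_1<k_2<\cdots$ along which both $r_k$ and $f_k$ are monotone. Each of the two subsequences is nondecreasing or convergent, and a limit of the first is at least $\varepsilon$. After dropping finitely many terms, we therefore have
$$r_{k_b}>\theta r_{k_a}\quad\text{and}\quad f_{k_b}>f_{k_a}-\alpha_{\min}\theta\varepsilon\qquad\text{for all }a<b.$$
Take $j=k_l$ and $k=k_{l+1}$. Applying (4) with $J=\{k_1,\dots,k_l\}$ gives
$$r_k>\theta\max\{r_j,P_j\}\quad\text{and}\quad f_k>\max\{f_j,F_j\}-\alpha_{k-1}\theta r_k.$$
So $z^k$ violates (6), a contradiction.

Thus either $K$ is finite or $r_k\to0$ along $K$. At every other index $k\ge1$, (5) gives $r_k\le\sqrt\theta\,r_{k-1}$. In both cases $r_k\to0$. ∎

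For the rate we use the remaining assumptions of [1].

- **A5.** If an accumulation point $(x^*,\mu^*)$ is a KKT pair, the gradients $\nabla g_i(x^*)$ with $g_i(x^*)=0$ are linearly independent.
- **A6.** The functions $f$ and $g_i$ are $C^2$, and $\|(H^k-\nabla_x^2L(z^k))d^{k1}\|=o(\|d^{k1}\|)$.
- **A7.** At each KKT pair, $g_i(x^*)=0$ implies $\mu_i^*>0$.

In [1], the smoothness in A6 is implicit: $\Phi$ is taken there to be continuously differentiable at KKT pairs. Also, A5 there lists the Mangasarian–Fromovitz condition, which follows from linear independence.

The next lemma does not depend on how steps are accepted.

**Lemma 2** *Assume A1–A7, with directions given by (2) and (3). Along any subsequence on which $z^k$ tends to a KKT pair $z^*$,*
$$\|s^{k1}\|=O(r_k),\qquad r(z^k+s^{k1})=o(r_k),$$
*and eventually $[z^k+s^{k1}]=z^k+s^{k1}$.*

*Proof* All limits are taken along the subsequence. We have $c_k\to0$. By A7, $(\xi_i^k,\eta_i^k)$ tends to $(1,0)$ if constraint $i$ is active at $x^*$, and to $(0,-1)$ otherwise.

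By A3 the matrices $V^k$ are bounded. Let $V$ be any of their accumulation points. Its upper left block $H$ is positive definite, and $V(u,v)=0$ means
$$Hu+\nabla G(x^*)v=0,\qquad\nabla g_i(x^*)^Tu=0\ \ (i\text{ active}),\qquad v_i=0\ \ (i\text{ inactive}).$$
Multiplying the first equation by $u^T$ gives $u^THu=0$. Hence $u=0$, and then $v=0$ by A5. Every such $V$ is thus nonsingular, so the inverses $(V^k)^{-1}$ are bounded. By (3), $\|s^{k1}\|=O(r_k)$.

By A6 and A7, $\Phi$ is $C^1$ near $z^*$. Since $\Phi(z^k)=-V^ks^{k1}$,
$$\begin{aligned}\Phi(z^k+s^{k1})&=(\Phi'(z^k)-V^k)s^{k1}+o(\|s^{k1}\|)\\&=\big((\nabla_x^2L(z^k)-H^k)d^{k1},\ c_k\lambda^{k1}\big)+o(\|s^{k1}\|)=o(r_k).\end{aligned}$$

Finally,
$$V^k\big(s^{k0}-(0,\mu^*)\big)=-\big(\nabla_xL(x^k,\mu^*),\ (\operatorname{diag}(\eta^k)-c_kI)\mu^*\big)\to0,$$
so $\lambda^{k0}\to\mu^*$. As $\lambda^{k1}\to0$, A1 yields $2\|\mu^*\|\le\bar\mu$. Hence $\mu^k+\lambda^{k1}$, which tends to $\mu^*$, is eventually not truncated. ∎

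**Theorem 2** *Let an infinite run of Algorithm 1 satisfy A1–A7, and let $z^*$ be an accumulation point of $\{z^k\}$. Then $z^*$ is a KKT pair, $z^{k+1}=z^k+s^{k1}$ for all large $k$, the whole sequence converges to $z^*$, and*
$$\|z^{k+1}-z^*\|=o(\|z^k-z^*\|).$$

*Proof* By Theorem 1, $r(z^*)=0$. There is $C>0$ such that, whenever $k\ge C$ and $\|z^k-z^*\|\le1/C$,
$$\|s^{k1}\|\le Cr_k,\qquad r(z^k+s^{k1})\le\theta r_k,\qquad[z^k+s^{k1}]=z^k+s^{k1}. \tag{8}$$
Otherwise, offending indices for $C=1,2,\dots$ would give a subsequence contradicting Lemma 2. Put
$$E_k=\|z^k-z^*\|+\frac{C}{1-\theta}\,r_k.$$
A subsequence of $\{E_k\}$ tends to zero, so we can choose $k\ge C$ with $E_k\le1/C$. By (8), Step 2(a) accepts $z^{k+1}=z^k+s^{k1}$, and
$$E_{k+1}\le\|z^k-z^*\|+Cr_k+\frac{C\theta}{1-\theta}\,r_k=E_k.$$
By induction, from this index on (8) holds, every step is full, and $E_k$ is nonincreasing. Therefore $E_k\to0$, and so $z^k\to z^*$.

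Lemma 2 now applies to the whole sequence and gives $r_{k+1}=o(r_k)$. Summing the remaining steps, we obtain
$$\|z^{k+1}-z^*\|\le\sum_{j>k}\|s^{j1}\|\le\frac{C}{1-\theta}\,r_{k+1}=o(r_k).$$
By A2, $r_k=\|\Phi(z^k)-\Phi(z^*)\|=O(\|z^k-z^*\|)$, which completes the proof. ∎

The same argument shows what remains true for the tests of [1].

**Theorem 3** *Use the corrected directions (2)–(3) with the original tests of Remark 1. Let an infinite run be bounded and satisfy A1–A7. If one of its accumulation points is a KKT pair, then the whole sequence converges to that pair superlinearly.*

*Proof* Call $k$ a *record* if $r_k=\min_{j\le k}r_j$. Since $r_k>0$ and $\liminf r_k=0$, there are infinitely many records, and $r_k\to0$ along them. By boundedness, the corresponding iterates accumulate at a KKT pair $z^*$.

Define $C$ and $E_k$ for this pair as above. Choose a record $k\ge C$ with $E_k\le1/C$ and with $r_k$ below the initial entries of the residual list. Then $P_j\ge r_k$ for all $j\le k$, so (8) gives
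$$\|\Phi_1(z^k+s^{k1})\|\le r(z^k+s^{k1})\le\theta r_k\le\theta P_j.$$
The full step passes (5) and (7), and $k+1$ is again a record. The induction and the rate estimate in the proof of Theorem 2 now apply unchanged. In particular, $z^*$ is the only accumulation point. ∎

## 4 Tests of the original method

We examine the method of [1] on two problems in exact arithmetic. The initial multiplier is not prescribed in [1], so we choose it along with $x^0$.

**Example 1** (a nonstationary cycle) In one variable, BFGS with unit steps is the secant method. That method can have cycles of length four [14], even for a strongly convex objective [13, Sect. 2]. We take the cycle of [13], rescaled, and change the function so that A6 also holds.

Let $a=2+\sqrt5$ and $q=2/(a+1)\in(1/3,1)$. Since $a^2=4a+1$, we have $q(a-1)=a-3$. Let $w$ be the even continuous function with
$$w(0)=4-q,\qquad w(1)=q,\qquad w\Big(\frac{a+1}2\Big)=\frac{3q-1}2,\qquad w(t)=1\quad(t\ge a),$$
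which is affine between consecutive nodes. It lies between two positive constants, and
$$\int_0^1w=2,\qquad\int_1^aw=q(a-1)=a-3.$$
Define $h$ by $h''=w$ and $h(0)=h'(0)=0$. Then $h'$ is odd, $h'(1)=2$ and $h'(a)=a-1$. Consider
$$\min\ h(t)+\tfrac12y^2\quad\text{s.t.}\quad y-1\le0.$$
The objective is $C^2$ and strongly convex. The only KKT pair is $(t,y,\mu)=0$, where the constraint is inactive.

Start from $z^0=(a,0,0)$ and $H^0=I$, with any admissible parameters. Suppose that $z^k=(t_k,0,0)$ and $H^k=\operatorname{diag}(b_k,1)$. Both systems (3) then have the solution $(-h'(t_k)/b_k,0,0)$, for the original and the corrected directions alike. At the full trial point $\Phi_1=0$, so (7) holds. The point is therefore accepted with $\alpha_k=1$, in either part of Step 2. The BFGS update keeps the form of $H^k$, and
$$t_{k+1}=t_k-\frac{h'(t_k)}{b_k},\qquad b_{k+1}=\frac{h'(t_{k+1})-h'(t_k)}{t_{k+1}-t_k}.$$
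Substitution gives the periodic run in Table 1.

**Table 1** The run in Example 1

| $k \bmod 4$ | $t_k$ | $h'(t_k)$ | $b_k$ | $h''(t_k)$ |
|---|---|---|---|---|
| 0 | $a$ | $a-1$ | $1$ | $1$ |
| 1 | $1$ | $2$ | $q$ | $q$ |
| 2 | $-a$ | $1-a$ | $1$ | $1$ |
| 3 | $-1$ | $-2$ | $q$ | $q$ |

Assumption A1 holds by strong convexity and because all multipliers and multiplier steps vanish. A2 holds because $w$ is bounded and the constraint is affine. A3 and A4 hold because $b_k\in\{q,1\}$ and $\alpha_k=1$. A5 and A7 hold because the constraint is inactive on the cycle and at the solution. A6 holds because $H^k=\nabla_x^2L(z^k)$ for every $k$.

None of the four accumulation points is a KKT point. This refutes Theorems 1 and 2 of [1].

One could read A5 in [1] as assuming that the accumulation point is a KKT point. The printed Theorem 2 fails under that reading too.

**Example 2** (linear convergence) Minimize $x^2/2$ subject to $x-1\le0$. Take $H^0=1$ and the values $\theta=0.8$, $c=0.1$, $\nu=2$ used in [1]. BFGS keeps $H^k=1$, the exact Hessian. Near the KKT pair $z=0$, the full step along the original direction is a smooth map $z\mapsto T(z)$ with $T(0)=0$. At the origin the original $\xi$ equals $2$ and the multiplier factor equals $-1$, so
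$$T'(0)=I-\begin{pmatrix}1&0\\0&-1\end{pmatrix}\begin{pmatrix}1&1\\2&-1\end{pmatrix}^{-1}\begin{pmatrix}1&1\\0&-1\end{pmatrix}=\begin{pmatrix}2/3&0\\2/3&2\end{pmatrix}.$$

We use the stable manifold theorem [15] in the following form. If a smooth planar map has a fixed point with eigenvalues $0<\sigma_1<1<\sigma_2$, then there is a forward invariant $C^1$ curve through that point, tangent to the $\sigma_1$-eigenspace, on which all orbits converge to the point.

Here the tangent is $(2,-1)$. On the curve, $\mu=-x/2+o(x)$ and $\Phi(z)=(x/2,x/2)+o(x)$. Along a nonzero orbit on it near the origin, the ratios
$$\frac{\|z^{k+1}\|}{\|z^k\|},\qquad\frac{r_{k+1}}{r_k},\qquad\frac{|\Phi_1(z^{k+1})|}{|\Phi_1(z^k)|}$$
therefore all tend to $2/3<\theta$. Start sufficiently far along such an orbit. Then every full step passes (5) and (7), and no multiplier is truncated, so the orbit is a run of the printed method. Assumptions A1–A7 hold as in Example 1, with the multipliers and their steps now tending to zero. The convergence is linear with ratio $2/3$.

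## 5 Conclusions

The convergence theorems of [1] fail for the printed method. Its tests can accept steps that make no progress toward stationarity, and its direction need not approximate the Newton direction. After both are corrected, A1–A4 force the KKT residual to zero along every infinite run. Under A1–A7, such a run converges superlinearly to any accumulation point it has.

As in [1], the lower bound on the step lengths and the success of restoration are assumed. In Algorithm 1 these hypotheses refer to test (6), which involves the whole residual and can be harder to meet than (7). We have not derived them from conditions on the problem data.
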